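\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\FDR}{\mathrm{FDR}_{\mathrm{attack}}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\BH}{\mathrm{BH}}
\newcommand{\ep}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}
\title{A Square-Root Surcharge for False Discovery Rate Control under Byzantine Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A central agent receives $n$ $p$-values, of which an unknown set of $m$ has been forged. A natural defense is to run the Benjamini--Hochberg (BH) procedure after adding a charge of $m$ to its estimate of the number of false rejections. We show that this does not control the false discovery rate (FDR), and we determine the right charge up to an additive constant. It is $m+\alpha\sqrt m$, where $\alpha=0.8399\ldots$ is Shepp's constant from the problem of optimally stopping $S_n/n$. The charge $m+\alpha\sqrt m+1/2$ controls the FDR for every $n$, $m$ and level $q$, against every attack that does not observe the honest null $p$-values. A charge smaller by a constant depending only on $q$ fails under the oracle attack. Moreover, no procedure that controls the FDR can always keep the discoveries made with a charge of $m+o(\sqrt m)$.
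\end{abstract}

\section{Introduction}

We study a network whose nodes send $p$-values to a central agent, which must select discoveries with false discovery rate (FDR) at most $q$~\cite{bh}. An adversary has captured nodes holding $m$ of the $n$ $p$-values. Zhang, Pournaderi, Xiang and Varshney~\cite{zhang} showed that if the agent runs the Benjamini--Hochberg (BH) procedure, their oracle attack produces an FDR of exactly
\begin{equation}\label{eq:source}
m_0\,\E\left[\frac1{R\vee1}\right]+\frac{q(n_0-m_0)}{n}.
\end{equation}
Here $R$ is the number of rejections, $n_0$ is the number of true nulls, and $m_0\le m$ of them are captured. The first term is the mean of a quantity at most $m/R$, which the agent can see. \emph{Can the agent simply pay this bill, by counting $m$ extra false rejections when it sets its threshold? If not, how many must it count?}

The counter-attack in~\cite{zhang} requires the agent to know both the captured nodes and their strategy. Chen, Szechtman and Seri~\cite{chen} quantify the damage that a few perturbed $p$-values do to BH, and Vempaty, Ray and Varshney~\cite{vempaty} study a particular attack on FDR-based detection. These works do not determine a charge. Uniform bounds on false discovery proportions with an additive offset appear in~\cite{katsevich}, but they carry a multiplicative constant, whereas we keep the level $q$ unchanged. The closest question that we know of is whether the ``$+1$'' in competition-based FDR control is needed~\cite{rajchert}. Our tools are the backward-martingale view of BH~\cite{storey} and the $S_n/n$ stopping problem of Chow and Robbins~\cite{chow}, whose Brownian version was solved by Shepp~\cite{shepp} and Walker~\cite{walker}. Bounding a stopping problem by mixtures of exponential martingales goes back to~\cite{shepp} and was carried out for random walks in~\cite{christensen}. Our process is not a random walk, and it needs different mixtures.

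We have three main results. First, the charge $m+\alpha\sqrt m+1/2$ controls the FDR in finite samples, with no knowledge of the captured nodes or their strategy (Theorem~\ref{thm:upper}). Second, this is optimal up to an additive constant among charges that work for all $n$ (Theorem~\ref{thm:lower}). Third, a term of order $\sqrt m$ remains even if the agent may enlarge the rejection set in an arbitrary way (Theorem~\ref{thm:all}). We also observe that randomization can replace the surcharge by fluctuations of order $\sqrt{qm}$.

\section{Problem Formulation}

We use the model of~\cite{zhang}. The $n_0$ null $p$-values are i.i.d.\ $\mathrm{Unif}[0,1]$ and independent of the non-null $p$-values, which are otherwise arbitrary. The captured nodes hold a fixed index set $\Hc^a$ of size $m$, where $1\le m<n$. The other hypotheses are called \emph{honest}. The agent receives $\tilde p_1,\dots,\tilde p_n\in[0,1]$, with $\tilde p_i=p_i$ for honest $i$. It knows $m$ but not $\Hc^a$.

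An \emph{attack} is any choice of the captured reports such that these reports and the honest non-null $p$-values are jointly independent of the honest null $p$-values. Thus the captured nodes may collude, and may know all the labels and all the non-null $p$-values. This covers the oracle, BH-classifier, enhanced BH-classifier and shuffling attacks of~\cite{zhang}. It also covers fewer than $m$ captured $p$-values, since captured reports may be truthful. The \emph{oracle attack} reports $0$ for nulls and $1$ for non-nulls. We write $\FDP$ for the proportion of nulls among the rejections (zero if there are none), and $\FDR=\E[\FDP]$.

Fix $q\in(0,1)$. Put $N=n-m$, $t_i=N\tilde p_i$, and $Z(t)=\#\{i:t_i\le t\}$. Let $V(t)$ count the honest nulls with $t_i\le t$, so that $\E V(t)\le t$.

\smallskip
\noindent{\bf BH with charge $k$ ($\BH_k$):} \emph{Say that an integer $r\ge k/q$ qualifies if $Z(qr-k)\ge r$. Let $R$ be the largest qualifying integer, set $T=qR-k$, and reject all $i$ with $t_i\le T$. If no integer qualifies, reject nothing and set $T=0$.}
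\smallskip

This is the step-up procedure with critical values $(qr-k)/N$. For $t\ge0$,
\begin{equation}\label{eq:cross}
Z(t)\ge (k+t)/q\ \Longrightarrow\ Z(t)\text{ qualifies and }T\ge t.
\end{equation}
Taking $t=T$ shows that, when $R$ exists, exactly $Z(T)=R$ hypotheses are rejected. Hence
\begin{equation}\label{eq:fdp}
\FDP\le q\,\frac{m+V(T)}{k+T}.
\end{equation}

Let $k\ge m$, so that $T\le N$, and condition on all reports other than the honest nulls. For $0<t<t'\le N$, the law of $V(t)$ given $V$ on $[t',N]$ is $\mathrm{Bin}(V(t'),t/t')$. So $V(t)/t$ and $(1+u/t)^{V(t)}$, for $u\ge0$, are martingales as $t$ decreases. In this direction $T$ is a stopping time with finitely many values. Optional stopping gives
\begin{equation}\label{eq:ost}
\E\bigl[(1+u/T)^{V(T)};T>0\bigr]\le(1+u/N)^{n_0-m_0}\le e^u,
\end{equation}
and the first inequality is an equality if $T$ is always positive.

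Finally, let
\[
M(a)=\int_0^\infty e^{aw-w^2/2}\,dw.
\]
Then $M'=1+aM$, and $M'/M$ is positive and increasing. So $a/M(a)$ has a unique maximizer, \emph{Shepp's constant} $\alpha=0.83992\ldots$, and
\[
M'(\alpha)/M(\alpha)=1/\alpha,\qquad \alpha/M(\alpha)=1-\alpha^2.
\]
Put $\Psi(c)=(1-\alpha^2)M(c)$, so that $\Psi(c)>c$ for $c<\alpha$.

\section{Counter-attack Analysis}

At a fixed threshold, the charge $k=m$ makes the mean of the right side of~\eqref{eq:fdp} at most $q$. However, $T$ tends to be large exactly when the honest nulls are unusually small. The first result pays for this selection effect.

\begin{theorem}\label{thm:upper}
If $k\ge m+\alpha\sqrt m+1/2$, then $\BH_k$ satisfies $\FDR\le q$ for every $n$, every configuration of the hypotheses, and every attack.
\end{theorem}

\begin{proof}
For $y\ge0$ and $\mu>0$ define
\begin{align*}
G(y,\mu)&=\int_0^\infty\exp\Bigl\{\frac{2yw}{2\mu+w}-w\Bigr\}dw,\\
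\Lambda(\mu)&=\max_{y\ge0}\frac{y-\mu}{G(y,\mu)}.
\end{align*}
Fix $y\in(0,k]$. On $\{T>0\}$ put $b=1+y/T$ and $Y=yV(T)/T$. By~\eqref{eq:fdp},
\begin{equation}\label{eq:payoff}
\frac yq\FDP-m\le\frac{yV(T)-mT}{y+T}=\frac{Y-m}{b}.
\end{equation}
On $\{T=0\}$ the left side is almost surely at most $0$. Lemma~\ref{lem:G} below shows that $\Lambda$ is nondecreasing. Since $b>1$,
\[
\frac{Y-m}{b}\le\Lambda(m)\,G\Bigl(\frac Yb,\frac mb\Bigr).
\]
Set $u(w)=2yw/(2m+w)$. The inequality $2z/(2+z)\le\log(1+z)$ for $z\ge0$ gives
\[
\frac{2Yw}{2m+bw}=\frac{2u(w)V(T)}{2T+u(w)}\le V(T)\log\Bigl(1+\frac{u(w)}T\Bigr).
\]
Therefore $G(Y/b,m/b)\le\int_0^\infty(1+u(w)/T)^{V(T)}e^{-w}dw$. By~\eqref{eq:ost}, the expectation of this integral on $\{T>0\}$ is at most $\int_0^\infty e^{u(w)-w}dw=G(y,m)$. We have shown that
\begin{equation}\label{eq:general}
\frac yq\FDR\le m+\Lambda(m)G(y,m),\qquad 0<y\le k.
\end{equation}
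By Lemma~\ref{lem:G}, the maximizer $y_m$ defining $\Lambda(m)$ is at most $k$. At $y=y_m$ the right side of~\eqref{eq:general} equals $y_m$.
\end{proof}

\begin{lemma}\label{lem:G}
The function $\Lambda$ is nondecreasing. The maximum defining $\Lambda(\mu)$ is attained at a unique point $y_\mu$, and $\mu<y_\mu\le\mu+\alpha\sqrt\mu+1/2$.
\end{lemma}

\begin{proof}
The $y$-derivative of $(y-\mu)/G$ has the sign of $G-(y-\mu)G_y$. This is positive for $y\le\mu$, and has derivative $-(y-\mu)G_{yy}<0$ for $y>\mu$. Since $G$ grows exponentially in $y$, the ratio tends to $0$. So there is a unique maximizer $y_\mu>\mu$, which is smooth in $\mu$ by the implicit function theorem.

Write $\xi=1+w/(2\mu)$, $\rho=y/\mu$, $\psi=2y(1-1/\xi)-w$, and $\av{\chi}=\int_0^\infty\chi\,e^{\psi}dw$. Then $d\psi/dw=\rho/\xi^2-1$ and
\[
G=\av1,\quad G_y=2\Bigl\langle\frac{\xi-1}{\xi}\Bigr\rangle,\quad
G_\mu=-2\rho\Bigl\langle\frac{\xi-1}{\xi^2}\Bigr\rangle.
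\]

\emph{Monotonicity.} Let $y=y_\mu$ and $\chi=(\xi-1)(\xi-\rho)/\xi^2$. Since $G=(y-\mu)G_y$,
\[
\frac{\Lambda'}{\Lambda}=-\frac1{y-\mu}-\frac{G_\mu}G=-\frac{G_y+G_\mu}{G}=-\frac{2\av\chi}{G}.
\]
Integration by parts and the equation $G=(y-\mu)G_y$ give, respectively,
\begin{align*}
\av1&=-\av{w\,d\psi/dw}=2\mu\av{(\xi-1)(1-\rho/\xi^2)},\\
\av1&=2\mu\av{(\xi-1)(\rho-1)/\xi}.
\end{align*}
Subtracting yields $\av{(\xi+1)\chi}=0$. Thus $(\rho+1)\av\chi=-\av{(\xi-\rho)\chi}\le0$, and $\Lambda'\ge0$.

\emph{Location.} Now let $y=\mu+\alpha\sqrt\mu+1/2$. It suffices to prove $G_y/G\ge1/(y-\mu)$. Put
\[
a=2(\sqrt y-\sqrt\mu)\ge\alpha,\qquad \omega=2\bigl(\sqrt{\mu\xi}-\sqrt{y/\xi}\bigr).
\]
Then $\omega$ increases from $-a$ to $\infty$, $\psi=(a^2-\omega^2)/2$, and $\xi\,d\omega/d\xi=\sqrt{\mu\xi}+\sqrt{y/\xi}\ge2\sqrt\mu$. Changing variables,
\[
\av{1/\xi}=2\mu\int_1^\infty e^\psi\frac{d\xi}\xi\le\sqrt\mu\,M(a).
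\]
Next, $\av{d\psi/dw}=-1$ implies $2\av1-1=\av{1+\rho/\xi^2}\ge2\sqrt\rho\,\av{1/\xi}$. Since $\sqrt\rho=1+a/(2\sqrt\mu)$, we get
\[
\frac{\av1}{\av{1/\xi}}\ge1+\frac{a+1/M(a)}{2\sqrt\mu}\ge1+\frac1{2\alpha\sqrt\mu}.
\]
The last step uses $a+1/M(a)=M'(a)/M(a)\ge1/\alpha$. Hence
\[
\frac{G_y}G=2\Bigl(1-\frac{\av{1/\xi}}{\av1}\Bigr)\ge\frac1{\alpha\sqrt\mu+1/2}.\qedhere
\]
\end{proof}

\section{Lower Bounds under the Oracle Attack}

The proof of Theorem~\ref{thm:upper} works for any stopping time. This loses almost nothing, because the non-null $p$-values can be placed so that the step-up procedure carries out Shepp's optimal stopping rule.

\begin{theorem}\label{thm:lower}
For each $q\in(0,1)$ there is a constant $D$ with the following property. Suppose that $m\le k<m+\alpha\sqrt m-D$. For all sufficiently large $n$ there is a configuration in which all captured hypotheses are null, the non-null $p$-values are deterministic, and $\BH_k$ has $\FDR>q$ under the oracle attack.
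\end{theorem}

\begin{proof}
Choose $t_1=t_1(q)$ so large that
\[
q\bigl(1+\sqrt{2/t_1}\bigr)\le\tfrac{1+q}2,\qquad t_0:=\tfrac{1-q}2\,t_1\ge128.
\]
(In this proof $t_0$ and $t_1$ are constants, not reports.) We work with a real parameter $\mu$, specified in Step 2, satisfying
\begin{equation}\label{eq:range}
t_1\le\mu<m\le k<\mu+\alpha\sqrt\mu .
\end{equation}
In particular, $k\le2\mu$.

\emph{Step 1: the configuration.} Define
\[
\beta(t)=\bigl(\mu t+\alpha\sqrt{\mu t(t+k)}\bigr)/k .
\]
Both $\beta'(t)$ and $\beta(t)/t$ are at most $1+\sqrt{1/k+1/t}$, which is at most $(1+q)/(2q)$ for $t\ge t_1$. Let $L=\sqrt n$, let $\bar t$ be the point of $[t_1,L]$ nearest to $t$, and set
\[
S(t)=\bigl\lfloor(k+\bar t)/q-m-\beta(\bar t)\bigr\rfloor+1,\qquad t\ge0.
\]
This function is positive, nondecreasing and right-continuous. Place $S(L)=O(\sqrt n)$ honest non-nulls so that $S(t)$ of them have $Np_i\le t$, and let all other hypotheses be null. Under the oracle attack, $Z=m+S+V$.

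We have $Z(t_0)\ge(k+t_1)/q-\beta(t_1)\ge(k+t_0)/q$, so $T\ge t_0$ by~\eqref{eq:cross}. Equality holds in~\eqref{eq:fdp}, and hence in~\eqref{eq:payoff} with $y=k$, $b=1+k/T$ and $Y=kV(T)/T$. Since $Z(T)=(k+T)/q$,
\begin{equation}\label{eq:cases}
\begin{aligned}
V(T)&\le t_1/q&&\text{if }T<t_1,\\
|V(T)-\beta(T)|&\le1&&\text{if }t_1\le T\le L,\\
V(T)&\ge\beta(L)-1+\tfrac{T-L}q&&\text{if }T>L.
\end{aligned}
\end{equation}

\emph{Step 2: a martingale below the payoff.} Consider the backward martingale
\[
U(t)=\int_0^1(1-u)^\mu(1+uk/t)^{V(t)}du.
\]
Put $\ep=(\mu b)^{-1/2}$, $\ep'=(b-1)\ep$ and $a=(Y-\mu)\ep$. Substitute $u=\ep w$ and differentiate the logarithm of the integrand in $w$. This gives $U(T)=\ep F(a,\ep,\ep')$, where
\[
F(a,\ep,\ep')=\int_0^{1/\ep}\exp\Bigl\{\int_0^w\frac{a-z/(1-\ep z)}{1+\ep'z}dz\Bigr\}dw.
\]
Write $F_0(a)=F(a,\mu^{-1/2},0)$ and $\gamma=\alpha\mu/F_0(\alpha)$. We claim that, for some $A>0$ depending only on $q$,
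\begin{equation}\label{eq:sub}
\gamma U(T)\le\frac{Y-\mu}b+A\Bigl(1-\frac1b\Bigr)\quad\text{on }\{T\le L\}.
\end{equation}

Suppose first that $t_1\le T\le L$. Then $\ep\le\mu^{-1/2}\le1/8$ and $\ep'\le\sqrt{2/T}\le1/8$. Also
\[
|a-\alpha|=|V(T)-\beta(T)|\,\ep'\le\ep',\qquad|\ep-\mu^{-1/2}|\le\ep'.
\]
By Lemma~\ref{lem:F} below,
\[
\gamma U(T)-\frac{Y-\mu}b=\sqrt{\frac\mu b}\Bigl(\alpha\frac{F(a,\ep,\ep')}{F_0(\alpha)}-a\Bigr)
\]
is at most an absolute constant times $\ep'\sqrt{\mu/b}=1-1/b$.

Suppose instead that $t_0\le T<t_1$. Then $\gamma=O(\mu)$ and
\[
U(T)\le\int_0^\infty e^{-\mu u}(1+2\mu u/t_0)^{t_1/q}du=O(1/\mu),
\]
with constants depending only on $q$. Moreover, $(Y-\mu)/b\ge-t_1$ and $1-1/b\ge1/2$. This proves~\eqref{eq:sub}.

Now take $\mu=m-A$, and choose $D\ge A+\sqrt A$ with $D^2\ge A+t_1$. The hypothesis on $k$ forces $m>D^2$ and implies~\eqref{eq:range}. The right side of~\eqref{eq:sub} becomes $(Y-m)/b+A=(k/q)\FDP-\mu$. Thus
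\begin{equation}\label{eq:lowmean}
(k/q)\FDR\ge\E[\mu+\gamma U(T);\,T\le L].
\end{equation}

\emph{Step 3: the limit $n\to\infty$, with $m$ and $k$ fixed.} We have $\beta(L)/L\to(\mu+\alpha\sqrt\mu)/k>1$. By~\eqref{eq:cases}, there is $\theta>1$ such that, for large $n$, the event $T>L$ implies $V(T)/T\ge\theta$. The martingale $V(t)/t$ has mean at most $1$, and its variance at $t=L$ is at most $1/L$. Kolmogorov's maximal inequality therefore gives $\mathbb P(T>L)\to0$. When $T\ge k$ we have $U(T)^2\le(1+3k/T)^{V(T)}$. So~\eqref{eq:ost} and the Cauchy--Schwarz inequality give $\E[U(T);T>L]\to0$.

Since $(n_0-m_0)/N\to1$, the equality case of~\eqref{eq:ost} yields
\[
\E U(T)\to\int_0^1(1-u)^\mu e^{ku}du=\frac{F_0(a_0)}{\sqrt\mu},
\]
where $a_0=(k-\mu)/\sqrt\mu\in(0,\alpha)$. By~\eqref{eq:lowmean},
\begin{equation}\label{eq:limit}
\liminf_{n\to\infty}\frac kq\FDR\ge\mu+\alpha\sqrt\mu\,\frac{F_0(a_0)}{F_0(\alpha)}.
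\end{equation}
By Lemma~\ref{lem:F}, the right side exceeds $\mu+a_0\sqrt\mu=k$.
\end{proof}

\begin{lemma}\label{lem:F}
On $[0,2]\times(0,\frac18]\times[0,\frac18]$, the function $F$ is Lipschitz and at least $e^{-2}$. The ratio $F(a,\ep,0)/a$ is strictly decreasing in $a\in(0,\alpha]$, and $F(a,\ep,0)\to M(a)$ as $\ep\to0$.
\end{lemma}

\begin{proof}
Let $\phi(w)$ be the exponent in the definition of $F$. We have $\phi'\ge-8/7$ on $[0,1]$, which gives the lower bound. Also $\phi'\le2$ everywhere, and $\phi'(w)\le-1/(1-\ep w)$ for $w\ge4$. Hence, for an absolute constant $C$,
\[
e^{\phi(w)}\le C(1-\ep w)^{1/\ep}\le C(1-\ep w)^2e^{-w/2}.
\]
The partial derivatives of $\phi(w)$ in $a$, $\ep$ and $\ep'$ are $O((1+w)^3(1-\ep w)^{-2})$. So $e^{\phi(w)}$, extended by zero for $w\ge1/\ep$, is Lipschitz in the parameters with constant $O((1+w)^3e^{-w/2})$. Integrating proves the Lipschitz claim, and dominated convergence gives the limit.

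When $\ep'=0$, the integrand is $e^{aw-w^2/2}$ times a nonincreasing function of $w$ that does not depend on $a$. Reweighting a density by a nonincreasing function cannot raise its mean. Thus $\partial_a\log F\le M'(a)/M(a)\le1/\alpha<1/a$ for $0<a<\alpha$.
\end{proof}

The two proofs also measure the effect of an insufficient charge.

\begin{corollary}\label{cor}
Fix $q$ and $c\in[0,\alpha)$, and let $k=m+c\sqrt m$. As $m\to\infty$, the supremum of $\FDR$ for $\BH_k$ over all $n$, configurations and attacks is
\[
q\Bigl(1+\frac{\Psi(c)-c+o(1)}{\sqrt m}\Bigr).
\]
For $k=m$ the coefficient is $\Psi(0)=(1-\alpha^2)\sqrt{\pi/2}\approx0.369$.
\end{corollary}

\begin{proof}
Substituting $w=z\sqrt m$ gives
\[
\frac{G(m+a\sqrt m,m)}{\sqrt m}=\int_0^\infty\exp\Bigl\{\frac{z(2a-z)}{2+z/\sqrt m}\Bigr\}dz,
\]
which tends to $M(a)$ uniformly in $a\in[0,2]$. With Lemma~\ref{lem:G}, this implies $\Lambda(m)\to1-\alpha^2$. So the right side of~\eqref{eq:general} at $y=k$ is $m+(\Psi(c)+o(1))\sqrt m$. By Lemma~\ref{lem:F}, so is the right side of~\eqref{eq:limit}. Multiply both by $q/k$.
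\end{proof}

\subsection{Procedures that reject more}

Without attacks, BH can be uniformly enlarged while keeping FDR control~\cite{goeman}. Extra rejections can also lower the FDP, so Theorem~\ref{thm:lower} leaves open whether some enlargement of $\BH_m$ is safe. We now rule this out.

\begin{theorem}\label{thm:all}
Fix $q\in(0,1)$ and $c\in[0,\alpha)$. Let $m\to\infty$, $n/m^{3/2}\to\infty$, and $k=m+c\sqrt{qm}$. For all large $m$, every procedure whose rejection set always contains that of $\BH_k$ has $\FDR>q$ under the oracle attack, for some configuration with independent $p$-values. The procedure may be randomized and may know $\Hc^a$.
\end{theorem}

\begin{proof}
We use the following result of~\cite{shepp,walker} (see also~\cite[Lemma~1]{christensen}). If $B$ is a standard Brownian motion, $c<\alpha$, and $\sigma=\inf\{s:c+B(s)\ge\alpha\sqrt{1+s}\}$, then $\E[\alpha/\sqrt{1+\sigma}]=\Psi(c)$. By the strong Markov property, $\sigma$ is almost surely unchanged if the inequality is made strict.

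Let $W(x)=xB(1/x)$, again a standard Brownian motion. Put $g(x)=\alpha\sqrt{x(1+x)}$, $h(x)=g(x)-cx$, and $\ell(x)=g(x)/(1+x)<\alpha$. With $s=1/x$, the event $W(x)>h(x)$ is the event $c+B(s)>\alpha\sqrt{1+s}$, and $\ell(x)=\alpha/\sqrt{1+s}$. Hence $\E\sup\{\ell(x):W(x)>h(x)\}=\Psi(c)>c$. By continuity and monotone convergence, there is a finite set $X\subset(0,\infty)$ with
\begin{equation}\label{eq:finite}
\E\max\{\ell(x):x\in X,\ W(x)>h(x)\}>c,
\end{equation}
where $\max\varnothing=0$. Replace $g$ by its chord on $[0,\min X]$, and change $h$ accordingly. Then~\eqref{eq:finite} is unaffected, and $g'$ is bounded and at least $\alpha$. Let $L=\max X$.

We draw the configuration at random. The captured hypotheses are null. With $r_0=\lceil k/q\rceil$, a fixed set of $r_0-m$ honest non-nulls have $p_i=0$. For the other $n-r_0$ hypotheses, the $t_i$ are i.i.d.\ with density $f/(n-r_0)$, where
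\[
f(t)=\begin{cases}1/q-h'(t/m)/\sqrt{qm},&0<t\le Lm,\\ f_0,&Lm<t\le N.\end{cases}
\]
Normalization gives $f_0=1+O(m/n)=1+o(m^{-1/2})$, so $f\ge f_0$ for large $m$. Given the $t_i$, declare each of these hypotheses null independently with probability $f_0/f(t_i)$. Conditionally on the labels, the $p$-values are independent and the null ones are uniform, as the model requires.

Define $e_i=0$ if $t_i=0$, $e_i=g'(t_i/m)$ if $0<t_i\le Lm$, and $e_i=\alpha$ otherwise. For $t_i>0$,
\[
f_0/f(t_i)\ge q\bigl[1+\sqrt{q/m}\,(e_i-c-o(1))\bigr],
\]
with a deterministic $o(1)$ that is uniform in $i$. By~\eqref{eq:cross}, all $r_0$ zeros are rejected. The fraction of nulls among them is $m/r_0=q[1-\sqrt{q/m}\,(c+o(1))]$. Let $\bar e\ge0$ be the average of $e_i$ over the rejection set of the procedure. Conditioning on the reports and on its randomization gives
\begin{equation}\label{eq:bayes}
\E[\FDP]\ge q\bigl[1+\sqrt{q/m}\,(\E\bar e-c-o(1))\bigr].
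\end{equation}

For $x\in X$ we have $\E Z(mx)=r_0+mx/q-\sqrt{m/q}\,h(x)$. By the multivariate central limit theorem, the variables
\[
W_m(x)=\sqrt{q/m}\,\bigl(Z(mx)-\E Z(mx)\bigr),\qquad x\in X,
\]
converge jointly in law to $(W(x))_{x\in X}$. If $W_m(x)>h(x)$, then~\eqref{eq:cross} shows that every $i$ with $t_i\le mx$ is rejected. By Chebyshev's inequality, $(q/m)Z(mx)\to1+x$ and $(q/m)\sum_{t_i\le mx}e_i\to g(x)$ in probability. So the average of $e_i$ over these $i$ tends to $\ell(x)$, while every other $i$ has $e_i\ge\alpha>\ell(x)$. Consequently,
\[
\bar e\ge\max\{\ell(x):x\in X,\ W_m(x)>h(x)\}-o_P(1).
\]
The maximum is bounded and $\bar e\ge0$, so~\eqref{eq:finite} gives $\liminf\E\bar e>c$. By~\eqref{eq:bayes}, the FDR averaged over the labels exceeds $q$ for large $m$. It therefore exceeds $q$ for some choice of labels.
\end{proof}

\subsection{A randomized counter-attack}

Theorem~\ref{thm:all} concerns discoveries that are guaranteed. If the charge may fluctuate on the scale $\sqrt{qm}$, its mean can be close to $m$.

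\smallskip
\noindent{\bf Poisson charge:} \emph{Independently of the $p$-values and reports, draw $J$ with $J-1\sim\mathrm{Poisson}(m/q)$, and run $\BH_{qJ}$.}

\begin{proposition}
The Poisson charge has mean $m+q$ and variance $qm$, and it gives $\FDR\le q$ under every attack.
\end{proposition}

\begin{proof}
The moments are immediate. For $j\ge0$, let $E_j$ be the event that some integer qualifies for the charge $qj$, and let $R_j\ge j$ be the largest one. Condition on $J=j$. The captured nulls contribute at most $\E[m/R_j;E_j]$ to the FDR.

For an honest null $i$ we use the standard leave-one-out argument, as in~\cite{zhang}. Let $R^i$ be the largest qualifying integer after $t_i$ is replaced by $0$. If $i$ is rejected, then $R_j=R^i$ and $t_i\le q(R^i-j)$. As $R^i$ is independent of $t_i$, the contribution of $i$ is at most $(q/N)\,\E[1-j/R^i;R^i\text{ exists}]$. The replacement raises $Z$ by at most one, so $R^i-1$ qualifies for the charge $q(j-1)$ on the original reports. The honest nulls together thus contribute at most $q\,\E[1-j/(R_{j-1}+1);E_{j-1}]$.

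Let $\pi_j=\mathbb P(J=j)$, so that $m\pi_j=qj\pi_{j+1}$. Summing over $j$,
\[
\frac{\FDR}q\le\sum_{j\ge0}\pi_{j+1}\E\Bigl[1+\frac j{R_j\vee1}-\frac{j+1}{R_j+1};E_j\Bigr].
\]
Each integrand is at most $1$ because $R_j\ge j$.
\end{proof}

\section{Numerical Examples}

The figures below are evaluations of the formulas above, not simulations. The last row is the leading term in Corollary~\ref{cor}.

\begin{center}\small
\begin{tabular}{lccc}
\hline
$m$&$10$&$100$&$1000$\\ \hline
Safe charge (rounded up)&$13.2$&$108.9$&$1027.1$\\
Relative FDR excess of $\BH_m$&$11.7\%$&$3.7\%$&$1.2\%$\\ \hline
\end{tabular}
\end{center}

For example, take $q=0.05$ and one captured node with $100$ $p$-values. A nonempty rejection set of the plain procedure $\BH_{100}$ has at least $2000$ elements, and the safe charge raises this minimum to $2178$. Every critical value drops by only $8.9/N$, however many discoveries are made. The Poisson charge has mean $100.05$ and standard deviation $2.24$.

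\section{Discussion}

Among charges $k\ge m$ that work for every $n$, the least is $m+\alpha\sqrt m+O(1)$ at each fixed level $q$. If the rejection set may be enlarged arbitrarily, the least charge is still $m+\Theta(\sqrt m)$. In that case our results place the coefficient between $\alpha\sqrt q$ and $\alpha$, and we have not determined it.

A charged procedure makes either no rejections or at least $k/q$ of them, so it is meant for networks in which the captured fraction is small. The lower bounds likewise take $n$ large relative to $m$, and smaller charges may be safe when $m$ is proportional to $n$. Finally, the independence in our attack model is what makes $T$ a stopping time. An attacker who sees the honest null $p$-values before reporting, as in~\cite{chen}, is subject to our lower bounds but is not covered by our guarantees.

\end{document}
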